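\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{url,fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Accelerated Bayesian imaging with Gaussian noise and non-smooth convex priors by spring-chain Hamiltonian sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study posterior sampling for linear inverse problems in $\R^d$ with Gaussian noise and a convex, possibly non-smooth, regulariser. We assume that the precision matrix $Q$ of the quadratic term has its spectrum in $[m,L]$ with $m>0$, and write $\kappa=L/m$. For regularisers that are $\lambda$-Lipschitz in each coordinate, we give an algorithm that reaches total variation error $\varepsilon$ from a cold start. It uses $\widetilde O(\sqrt\kappa)$ products with $Q$ and, on average, $\widetilde O(d(1+\lambda^2/m))$ evaluations of a single partial derivative of the regulariser. The hidden factors are polylogarithmic in $d$, $1/\varepsilon$ and the other parameters. The number of products is optimal up to these factors when $d\ge\sqrt\kappa$. In particular, the posterior of a full-rank periodic deconvolution problem with a total-variation prior of weight $\tau$ can be sampled in $\widetilde O(d(\sqrt\kappa+\tau^2/m))$ expected arithmetic operations. The bound of $\widetilde O(\sqrt\kappa)$ products extends to every convex regulariser, hard constraints included, if a bound on the posterior second moment is given and computations that do not involve $Q$ are not counted. The method connects the prior to the likelihood through a chain of logarithmically many harmonic springs. The chain smooths the trajectory seen by the likelihood, so that many updates of the prior can share a few applications of the forward operator.
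\end{abstract}

\section{Introduction}

Many image restoration problems combine a linear observation model with Gaussian noise and a convex regulariser, such as the total-variation pseudo-norm. The resulting posterior distribution is high-dimensional, non-smooth and badly conditioned. Its mode can nevertheless be found quickly. If $\kappa$ is the condition number of the data term, accelerated proximal methods need about $\sqrt\kappa$ applications of the forward operator, and the dimension and the accuracy enter only through logarithms. Uncertainty quantification requires samples, and it is natural to ask whether a sample can be obtained at the same price.

Proximal Langevin methods \cite{DMP18} made sampling practical for these models, and two lines of work have sought to accelerate them. The first uses stabilised explicit integrators \cite{PVZ20}. The second is the Implicit Midpoint Langevin Algorithm (IMLA) of Klatzer, Dobson, Altmann, Pereyra, Sanz-Serna and Zygalakis \cite{IMLA}, which is the starting point of this paper; see \cite{WL26,MAIMLA} for preconditioned and Metropolis-adjusted versions. IMLA has no asymptotic bias on Gaussian targets, and it contracts in $O(\sqrt\kappa)$ steps on every smooth strongly log-concave target. Outside the Gaussian case, however, its bias must also be controlled. The resulting bound on the number of steps for Wasserstein accuracy $\varepsilon$ contains a term of order $\kappa^{3/2}\sqrt{d/m}/\varepsilon$, where $d$ is the dimension and $m$ the strong convexity constant \cite[Proposition 3.4]{IMLA}. That bound needs smoothness, and each step is an optimisation problem.

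General results on log-concave sampling address parts of the question. For composite potentials, Liu and Chewi \cite{LC26} use $\widetilde O(\kappa\sqrt d)$ gradients of the smooth term, given an exact sampler for the denoising posterior of the other term. The coordinate Gibbs sampler needs $\widetilde O(\kappa)$ sweeps if the non-smooth term is separable \cite{ALZ24}, which excludes total variation. For smooth potentials, $\widetilde O(\sqrt\kappa\,d^{1/4})$ gradients suffice from a warm start \cite{CCLZ26,YGC26}, and $d^{o(1)}$ gradients suffice for $\kappa=2$ at constant accuracy \cite{Ope26}. On the negative side, Gaussian targets require $\Omega(\min\{\sqrt\kappa,d\})$ gradients \cite{CDLLN24}. Moreover, no black-box method for smooth strongly log-concave targets has a cost that is polylogarithmic in $d$, even for $\kappa=2$ \cite{ZS26}. A positive answer must therefore use the structure of the model.

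In this paper we give a positive answer when the data term is a positive definite quadratic. If the regulariser is $\lambda$-Lipschitz in each coordinate, a sample costs $\widetilde O(\sqrt\kappa)$ applications of the forward operator and its adjoint, and the equivalent of $\widetilde O(1+\lambda^2/m)$ gradients of the regulariser (Theorem \ref{thm:main}). No warm start is needed, and the error is measured in total variation distance from the original, unsmoothed posterior. If only applications of the operator are counted, and a second moment bound is available, the Lipschitz assumption can be dropped (Theorem \ref{thm:general}). To our knowledge, these are the first bounds for such models that combine square-root dependence on $\kappa$ with polylogarithmic dependence on the dimension and the accuracy.

The method has two new components. One is a chain of auxiliary images, which lets us resolve the prior on a fine time scale and the likelihood on a coarse one. The other is an explicit random velocity kick, which replaces the force of the prior while changing the equilibrium by an exponentially small amount.

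Several ideas come from earlier work. A single auxiliary image is a standard device for separating prior and likelihood \cite{MCBP18}, and additional variables are used to smooth trajectories in \cite{MMWBJ21}. Gaussian Hamiltonian flows interrupted by velocity jumps appear in \cite{PP14,BGKR20}, and gradients at randomly perturbed points in \cite{CDJB20}. Counting the two terms of the potential separately follows gradient sliding in optimisation \cite{Lan16}. Most importantly, the square-root rate rests on Lu's estimate for the second time derivative of the squared Wasserstein distance \cite{Lu26}. It has been applied to randomised Hamiltonian Monte Carlo in \cite{MW26,MSWW26} and developed further in \cite{LL26}. We prove the version that we need for jump processes.

Section \ref{sec:problem} describes the models and the way costs are counted. Section \ref{sec:method} introduces the algorithm and states the convergence results. Section \ref{sec:imaging} applies them to common imaging priors, and Section \ref{sec:discussion} discusses their limitations. The technical proofs are in the Appendix.

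\section{Problem statement}\label{sec:problem}

\subsection{Linear inverse problems with convex priors}

An unknown image $x\in\R^d$ is observed through $y\sim\mathcal N(Ax,\sigma^2I)$ and is given a prior proportional to $e^{-g}$, with $g$ convex. The posterior is
\begin{equation}\label{eq:post}
\pi(x)\propto\exp\Big(-\tfrac12x^\top Qx+b^\top x-g(x)\Big),
\end{equation}
where $Q=A^\top A/\sigma^2$ and $b=A^\top y/\sigma^2$. A Gaussian factor in the prior may be absorbed into $Q$ and $b$. Throughout, $Q$ is any symmetric matrix for which we know bounds
\begin{equation}\label{eq:Q}
mI\preceq Q\preceq LI,\qquad m>0,\qquad\kappa=L/m .
\end{equation}
Except in Section \ref{sec:general}, we assume that
\begin{equation}\label{eq:G}
g:\R^d\to\R\ \text{ is convex and }\ |g(x)-g(x')|\le\lambda\norm{x-x'}_1\ \text{ for all }x,x'.
\end{equation}
Then $g$ is differentiable almost everywhere, with $|\partial_ig|\le\lambda$. For total-variation and $\ell_1$ priors, $\lambda$ does not depend on the size of the image, whereas the Euclidean Lipschitz constant grows like $\sqrt d$.

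\subsection{Computational cost}

We count products $u\mapsto Qu$, evaluations of one partial derivative $\partial_ig$, and all remaining operations separately. Arithmetic is exact. An arithmetic operation, a square root, a comparison, and a scalar uniform, exponential or Gaussian draw each have unit cost. We call $g$ \emph{$s$-local} if every $\partial_ig$ depends on a known set of at most $s\ge1$ coordinates.

\subsection{Notation and standard inequalities}

We write $|\cdot|$ for the Euclidean norm, $\gamma_n=\mathcal N(0,I_n)$, and $\KL$, $\dtv$ and $W_2$ for the relative entropy, the total variation distance and the $2$-Wasserstein distance. Unless stated otherwise, $C$ is a universal constant that may change from line to line.

If $\mu\propto e^{-V}$ on $\R^n$ and $V$ is $\alpha$-strongly convex, possibly infinite outside a convex set, then the logarithmic Sobolev and Talagrand inequalities hold \cite[Chapter 9]{Vil03}:
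\begin{equation}\label{eq:LSI}
\frac\alpha2W_2^2(\rho,\mu)\le\KL(\rho|\mu)\le\frac1{2\alpha}\int\Big|\nabla\log\frac{d\rho}{d\mu}\Big|^2d\rho .
\end{equation}
If $V$ is finite, with minimiser $z_*$, integration by parts gives
\begin{equation}\label{eq:moment}
\int|z-z_*|^2d\mu\le\alpha^{-1}\int\langle z-z_*,\nabla V\rangle\,d\mu=n/\alpha .
\end{equation}
We also use Pinsker's inequality and the variational formula
\begin{equation}\label{eq:DV}
\KL(\rho|\mu)=\sup_\varphi\Big\{\int\varphi\,d\rho-\log\int e^\varphi d\mu\Big\},
\end{equation}
in which the supremum may be restricted to bounded functions.

\section{Proposed method: SCHA}\label{sec:method}

We now construct the Spring-Chain Hamiltonian Algorithm (SCHA). The change of variable $x\mapsto\sqrt m\,x$ replaces $(m,L,\lambda,b)$ by $(1,\kappa,\lambda/\sqrt m,b/\sqrt m)$, and $\lambda$ may always be increased. In the construction and in all proofs we therefore take
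\[
m=1,\qquad L=\kappa,\qquad\lambda\ge1 .
\]
The method has one integer parameter $k\ge2$, which will be of logarithmic size. With a sufficiently large universal constant $C_1$, set
\begin{equation}\label{eq:param}
T=20\sqrt k,\qquad\omega=C_1\lambda^2\sqrt k,\qquad h=(10k\kappa)^{-1/2},\qquad\eta=2^{-k}.
\end{equation}

\paragraph{The chain.}
Let $n=(k+1)d$. Positions $z=(z^0,\dots,z^k)$ and velocities $p=(p^0,\dots,p^k)$ consist of $k+1$ layers in $\R^d$. We write $x=z^0$, $v=p^0$ and $\zeta=(z,p)$. Define the symmetric matrices $S_k$ and $M$ by
\begin{equation}\label{eq:M}
S_k=Q\sum_{j=0}^{k-1}\Big(\frac Q{2\kappa}\Big)^j,\qquad
z^\top Mz=2k\kappa\sum_{j=1}^k|z^j-z^{j-1}|^2+(z^k)^\top S_kz^k .
\end{equation}
Let $g_\eta(x)=\int g(x+\eta\xi)\,\gamma_d(d\xi)$. The extended target is
\[
\mu\propto e^{-V},\qquad V(z)=\tfrac12z^\top Mz-b^\top x+g_\eta(x).
\]
The prior acts only on the first layer and $Q$ acts only on the last. The springs between them do not mix different pixels. The polynomial $S_k$ compensates for the softness of the chain, so that the $x$-marginal of $\mu$ is very close to $\pi$.

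\paragraph{The kicks.}
Let $E$ be exponential with mean one, and let $\theta$ be independent and uniform on $[1/4,1/2]$. For $a,u\in\R$ define
\begin{equation}\label{eq:kick}
\Psi_a(u)=\begin{cases}\dfrac{1-\sqrt{(1-au)^2+2a^2E}}{a}&\text{if $a\ne0$ and $au<\theta$},\\[2mm]
u&\text{otherwise.}\end{cases}
\end{equation}
For small $a$, this changes $u$ by about $-a$ on average. It also multiplies the standard Gaussian density by $1-au$, up to an exponentially small error in $L^1$. The absence of higher powers of $a$ in this factor is what gives high accuracy with few kicks.

\paragraph{The ideal dynamics.}
Between kicks, the state follows the linear Hamiltonian system
\begin{equation}\label{eq:flow}
\dot z=p,\qquad\dot p=-Mz+\bar b,\qquad\bar b=(b,0,\dots,0).
\end{equation}
Kicks occur at the times of a Poisson process of rate $d\omega$. At each of them we draw a uniform pixel $i$ and fresh variables $\xi\sim\gamma_d$, $E$ and $\theta$, and we update
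\begin{equation}\label{eq:update}
v_i\gets\Psi_a(v_i),\qquad a=\partial_ig(x+\eta\xi)/\omega .
\end{equation}
One \emph{ideal round} draws $p\sim\gamma_n$, runs this process for an independent time with density
\[
\chi(t)=30\,t^2(T-t)^2/T^5,\qquad0\le t\le T,
\]
and keeps the final position. Such a time is the median of five uniform variables on $[0,T]$. We denote the Markov kernel of a round by $\mathcal P$.

\paragraph{The implementation.}
Put $\cJ(z,p)=(p,-Mz)$ and $\cT(t)=\sum_{j=0}^{2k}(t\cJ)^j/j!$. Let $e_i\in\R^{2n}$ be the unit vector of the coordinate $v_i$. On a time window that starts at $t_0$ and has length at most $h$, we use the trajectory
\begin{equation}\label{eq:taylor}
\tilde\zeta_t=\tilde\zeta_{t_0}+\sum_{j=1}^{2k}\frac{(t-t_0)^j}{j!}\cJ^{j-1}\big(\cJ\tilde\zeta_{t_0}+(0,\bar b)\big)+\sum_{t_0<r\le t}\delta_r\,\cT(t-r)e_{i_r}.
\end{equation}
The last sum runs over the kick times $r$. Here $i_r$ is the chosen pixel, and $\delta_r$ is the increment obtained by applying \eqref{eq:update} to $\tilde\zeta_{r-}$.

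The purpose of the chain is that \emph{this last sum does not involve $Q$}. Indeed, $\cT(t)e_i$ is built from the vectors $M^je$ with $j\le k$, where $e\in\R^n$ is the unit vector of pixel $i$ in layer $0$. By induction, $M^je$ is supported on pixel $i$ and on the layers $0,\dots,j$. Hence $M$ is applied only to vectors that vanish on layer $k$, and $S_k$ is never used. The entries of $\cT(t)e_i$ on pixel $i$ are $2k+2$ scalar polynomials of degree at most $2k$, which are the same for all $i$. Its other entries vanish.

\begin{algorithm}[t]
\caption{SCHA}\label{alg}
\begin{algorithmic}
\Require $k\ge2$ and the parameters \eqref{eq:param}.
\State \textbf{Draw} $z\sim\gamma_n$.
\For{each of $k$ rounds}
\State \textbf{Draw} $p\sim\gamma_n$ and $t_*\sim\chi$. Divide $[0,t_*]$ into $\lceil t_*/h\rceil$ equal windows.
\For{each window, in order}
\State \textbf{Compute} the coefficients of the first sum in \eqref{eq:taylor}.
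\State \textbf{Apply} \eqref{eq:update} at each kick time in the window, reading $x$ and $v$ from \eqref{eq:taylor}.
\State \textbf{Set} $(z,p)$ to the value of \eqref{eq:taylor} at the end of the window.
\EndFor
\EndFor
\State \textbf{Return} $X=z^0$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis in the coordinatewise Lipschitz case}

Our main result is stated in the original units.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:Q} and \eqref{eq:G}. Let $0<\varepsilon<1$ and
\[
\ell=\log\Big(2+d+\kappa+\frac{\lambda^2+|b|^2}m+\frac1\varepsilon\Big).
\]
There is a universal constant $C_0$ such that Algorithm \ref{alg} with $k=\lceil C_0\ell\rceil$ returns $X$ with $\dtv(\law X,\pi)\le\varepsilon$. It uses
\begin{enumerate}
\item at most $C\sqrt\kappa\,\ell^4$ products with $Q$;
\item at most $Cd(1+\lambda^2/m)\,\ell^2$ evaluations of a partial derivative of $g$, in expectation;
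\item if $g$ is $s$-local, at most $Cd\big(\sqrt\kappa+s(1+\lambda^2/m)\big)\ell^4$ other operations, in expectation.
\end{enumerate}
\end{theorem}

For $g=0$, $b=0$ and a sufficiently small constant $\varepsilon$, every algorithm needs $\Omega(\min\{\sqrt\kappa,d\})$ products in the worst case \cite{CDLLN24}. The first bound is therefore optimal up to the factor $\ell^4$ when $d\ge\sqrt\kappa$.

The theorem follows from three propositions. In them and in their proofs, $\Gamma$ denotes a quantity bounded by $(ke^\ell)^C$.

\begin{proposition}\label{prop:target}
We have $(3k)^{-1}I\preceq M\preceq h^{-2}I$ and $\KL(\gamma_n|\mu)\le\Gamma$. The $x$-marginal $\tilde\pi$ of $\mu$ satisfies $\dtv(\tilde\pi,\pi)\le\Gamma2^{-k/2}$.
\end{proposition}

\begin{proposition}\label{prop:contract}
For every probability measure $\rho$ on $\R^n$,
\[
\KL(\rho\mathcal P|\mu)\le\tfrac45\big(\KL(\rho|\mu)+de^{-k}\big).
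\]
\end{proposition}

\begin{proposition}\label{prop:sim}
The law of the final position of Algorithm \ref{alg} is within total variation distance $\Gamma2^{-k}$ of $\gamma_n\mathcal P^k$.
\end{proposition}

These are proved in Appendices \ref{app:target}, \ref{app:contract} and \ref{app:sim}. Proposition \ref{prop:contract} uses the particular form of the kicks, whose mean size stays small even at large velocities. For comparison, the standard Zig-Zag and bouncy particle processes do not contract relative entropy at any exponential rate \cite{MW26}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Iterating Proposition \ref{prop:contract} gives $\KL(\gamma_n\mathcal P^k|\mu)\le\Gamma(4/5)^k+4de^{-k}$. Pinsker's inequality and the other two propositions then give
\[
\dtv(\law X,\pi)\le(ke^\ell)^C(9/10)^k .
\]
For $C_0$ large enough, this is at most $e^{-\ell}\le\varepsilon$.

There are at most $k(T/h+1)\le Ck^2\sqrt\kappa$ windows. Each requires $2k$ products with $M$. A product with $M$ takes $k$ products with $Q$ and $O(dk)$ other operations. This proves the first bound, and accounts for $O(dk^4\sqrt\kappa)$ other operations. The expected number of kicks is at most $kd\omega T\le Cd\lambda^2k^2$, which proves the second bound.

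For the third bound, we store during each window the polynomials $x_i(t)$ and $v_i(t)$ for all pixels, expanded in powers of $t-t_0$. We also store the value of \eqref{eq:taylor} at the end of the window, given the kicks so far. A kick requires $s+1$ polynomial evaluations and $s$ coordinates of $\xi$. It changes two stored polynomials, each at cost $O(k^2)$, and $2k+2$ entries of the final state, each at cost $O(k)$. Its cost is thus $O(sk+k^2)$, and the third bound follows.
\end{proof}

\subsection{Analysis in the general convex case}\label{sec:general}

The number of products in Theorem \ref{thm:main} depends on $\lambda$ only through a logarithm. This allows us to remove assumption \eqref{eq:G} from that part of the result.

\begin{theorem}\label{thm:general}
Assume \eqref{eq:Q}. Let $g:\R^d\to\R\cup\{+\infty\}$ be a known lower semicontinuous convex function whose domain has non-empty interior. Suppose that we are given $R$ with $\int|x|^2d\pi\le R^2$. For $0<\varepsilon<1$, one can produce a sample within total variation distance $\varepsilon$ of $\pi$ while accessing $Q$ only through at most
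\[
C\sqrt\kappa\,\log^5\big(2+d+\kappa+mR^2+1/\varepsilon\big)
\]
products. Computations that do not involve $Q$ are unrestricted.
\end{theorem}

\begin{proof}
See Appendix \ref{app:general}.
\end{proof}

\section{Imaging applications}\label{sec:imaging}

\subsection{Deconvolution with a total-variation prior}

On a two-dimensional grid of $d$ pixels, let
\[
g(x)=\tau\sum_{i,j}\sqrt{(x_{i+1,j}-x_{i,j})^2+(x_{i,j+1}-x_{i,j})^2}.
\]
A pixel appears in at most three terms, with Lipschitz constants $\sqrt2\tau$, $\tau$ and $\tau$. Thus \eqref{eq:G} holds with $\lambda=(2+\sqrt2)\tau$, and $g$ is $7$-local. The anisotropic version has $\lambda=4\tau$ and is $5$-local. In both cases, a partial derivative costs $O(1)$ operations. If $A$ is a periodic convolution, a product with $Q$ costs $O(d\log d)$ operations by the fast Fourier transform. Theorem \ref{thm:main} gives the following.

\begin{corollary}
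Let $A$ be a periodic convolution for which \eqref{eq:Q} holds, and let $g$ be the isotropic or anisotropic total-variation regulariser with weight $\tau$. Then \eqref{eq:post} can be sampled to total variation error $\varepsilon$ with an expected number of operations at most
\[
Cd\big(\sqrt\kappa+\tau^2/m\big)\ell^5 .
\]
\end{corollary}

\subsection{Sparse priors and constraints}

The prior $g(x)=\tau\norm x_1$ has $\lambda=\tau$ and is $1$-local. The same holds for an $\ell_1$ prior in an orthonormal wavelet basis, after a change of basis that leaves $m$ and $L$ unchanged. Sums of convex Lipschitz functions of filter responses also satisfy \eqref{eq:G}. For a fixed bank of compactly supported filters, $\lambda$ and $s$ are independent of $d$. Positivity and box constraints violate \eqref{eq:G}, and for them we obtain only the bound of Theorem \ref{thm:general}.

\section{Discussion and conclusions}\label{sec:discussion}

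For a positive definite quadratic data term, sampling with a convex prior requires no more applications of the forward operator, up to logarithmic factors, than the worst-case $\sqrt\kappa$ needed for a Gaussian. For local, coordinatewise Lipschitz priors, the remaining work is nearly linear in the size of the image.

The results have three limitations. First, they do not cover Poisson likelihoods or the case $m=0$. Some restriction on the likelihood is unavoidable, since \cite{ZS26} rules out a polylogarithmic bound for a general smooth data term accessed through its values and gradients. Second, we do not claim that the factor $\lambda^2/m$ is optimal, and Theorem \ref{thm:general} does not bound the running time. Third, the constants and the powers of $\ell$ have not been optimised, and we report no numerical experiments. Whether a short chain is competitive with IMLA at practical image sizes remains to be tested.

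\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:target}}\label{app:target}

Since $I\preceq S_k\preceq2\kappa I$, we have $M\preceq(8k\kappa+2\kappa)I\preceq h^{-2}I$. For every layer $j$, the Cauchy--Schwarz inequality gives
\[
|z^j|^2\le\Big(|z^k|+\sum_{l=1}^k|z^l-z^{l-1}|\Big)^2\le\Big(1+\frac1{2\kappa}\Big)z^\top Mz .
\]
Summing over $j$ yields $M\succeq(3k)^{-1}I$. Since $|\nabla g_\eta|\le\lambda\sqrt d$, inequality \eqref{eq:LSI} gives
\[
\KL(\gamma_n|\mu)\le\frac{3k}2\int|\nabla V(z)-z|^2d\gamma_n\le\Gamma .
\]

Integrating out $z^1,\dots,z^k$ amounts to minimising the quadratic form \eqref{eq:M} over these variables. Minimising over the interior layers leaves $2\kappa|z^k-x|^2+(z^k)^\top S_kz^k$. Minimising over $z^k$ then leaves $x^\top Q_kx$, where
\[
Q_k=\big(S_k^{-1}+(2\kappa)^{-1}I\big)^{-1}.
\]
Let $q$ be an eigenvalue of $Q$ and $u=q/(2\kappa)\le1/2$. The corresponding eigenvalue of $Q_k$ is $q(1-u^k)/(1-u^{k+1})$. Hence
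\begin{equation}\label{eq:Qk}
(1-2^{-k})Q\preceq Q_k\preceq Q .
\end{equation}
The measure $\tilde\pi$ is \eqref{eq:post} with $(Q,g)$ replaced by $(Q_k,g_\eta)$. The difference $f$ of the two potentials satisfies $|f(x)|\le2^{-k}(\kappa|x|^2+\lambda d)$. Both potentials are $\frac12$-strongly convex, and their minimisers have norm at most $2(|b|+\lambda\sqrt d)$. By \eqref{eq:moment}, both measures have second moment at most $\Gamma$. Therefore
\[
\KL(\pi|\tilde\pi)+\KL(\tilde\pi|\pi)=\Big|\int f\,d\pi-\int f\,d\tilde\pi\Big|\le\Gamma2^{-k},
\]
and Pinsker's inequality completes the proof.\qed

\subsection{Proof of Proposition \ref{prop:contract}}\label{app:contract}

We use three lemmas. The first describes a single kick, the second bounds the growth of the entropy in phase space, and the third is the Wasserstein estimate. Put $a_0=\lambda/\omega$, so that $|a|\le a_0$ almost surely in \eqref{eq:update}. Define
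\[
c(u)=a_0|u|\,\mathbf 1\{|u|\ge1/(4a_0)\},\qquad\epsilon_0=e^{-1/(64a_0^2)},\qquad r_a(u)=\E\Psi_a(u)-u+a .
\]
For $C_1\ge8$ we have $a_0\le1/8$ and $\epsilon_0\le e^{-k}$.

\begin{lemma}\label{lem:kick}
Let $|a|\le a_0$.
\begin{enumerate}
\item[(i)] We have $|\Psi_a(u)-u|\le2|a|E$. For fixed $E$ and $\theta$, the map $\Psi_a$ is $1$-Lipschitz on each of the sets $\{au<\theta\}$ and $\{au\ge\theta\}$.
\item[(ii)] The image of $\gamma_1$ under the random map $\Psi_a$ has a density $q_a$ with respect to $\gamma_1$, and $q_a(u)\le1-au+c(u)$.
\item[(iii)] For every probability measure $\nu$ on $\R$ with $\KL(\nu|\gamma_1)<\infty$,
\[
\int c\,d\nu\le16a_0^2\big(\KL(\nu|\gamma_1)+\epsilon_0\big),\qquad
\Big|\int r_a\,d\nu\Big|\le Ca_0^2\big(\KL(\nu|\gamma_1)+\epsilon_0\big)^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The statements about $\Psi_0$ and $r_0$ are trivial, and by symmetry we may assume $a>0$.

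(i) Suppose $au<\theta$, and let $\beta=1-au>1/2$. Then
\begin{equation}\label{eq:incr}
\Psi_a(u)-u=-\frac{aE}\beta\cdot\frac2{1+\sqrt{1+2a^2E/\beta^2}},\qquad
\Psi_a'(u)=\frac\beta{\sqrt{\beta^2+2a^2E}}\in(0,1].
\end{equation}
On the other set, $\Psi_a$ is the identity.

(ii) Condition on $\theta$. Points only move to the left, so the density equals $1$ on $\{au\ge\theta\}$, and there $c(u)\ge au$. For $u'<u<\theta/a$ we have
\[
\mathbb P(\Psi_a(u)\le u')=\exp\Big(-\frac{(1-au')^2-(1-au)^2}{2a^2}\Big)=e^{-(u-u')/a}\,\frac{\phi(u')}{\phi(u)},
\]
where $\phi$ is the standard Gaussian density. Differentiate in $u'$ and integrate against $\phi(u)\,du$. The density at $u'$ with respect to $\gamma_1$ is
\[
\frac{1-au'}a\int_{u'}^{\theta/a}e^{-(u-u')/a}du\le1-au' .
\]

(iii) Let $u_0=1/(4a_0)$, so that $c(u)/(16a_0^2)=\frac14u_0|u|\mathbf 1\{|u|\ge u_0\}$. Completing the square gives
\[
\int e^{c/(16a_0^2)}d\gamma_1\le1+2e^{u_0^2/32}\,\gamma_1\big([3u_0/4,\infty)\big)\le1+e^{-u_0^2/4}=1+\epsilon_0 .
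\]
The first inequality now follows from \eqref{eq:DV}.

For the second, note that $0\le1-2/(1+\sqrt{1+t})\le t/4$ for $t\ge0$. Conditionally on $\theta>au$, formula \eqref{eq:incr} shows that the mean increment differs from $-a$ by at most
\[
a^3/\beta^3+|a/\beta-a|\le8a^3+2a^2|u| .
\]
Conditionally on $\theta\le au$, it differs from $-a$ by $a\le4a^2|u|$. Thus $|r_a(u)|\le4a_0^2(1+|u|)$. Consequently $r_a-\int r_ad\gamma_1$ is sub-Gaussian under $\gamma_1$, with variance proxy $Ca_0^4$. Applying \eqref{eq:DV} to its multiples and optimising gives
\[
\Big|\int r_a\,d\nu-\int r_a\,d\gamma_1\Big|\le Ca_0^2\,\KL(\nu|\gamma_1)^{1/2}.
\]
It remains to bound the Gaussian mean. Let $f=1-au+c-q_a$. By (ii), $0\le f\le1+|u|$, and $\int f\,d\gamma_1=\int c\,d\gamma_1=2a_0\phi(u_0)\le\epsilon_0^2$. Since $c$ is even,
\[
\int r_a\,d\gamma_1=a+\int uq_a\,d\gamma_1=-\int uf\,d\gamma_1 .
\]
By the Cauchy--Schwarz inequality, this has absolute value at most $C\epsilon_0\le Ca_0^2\epsilon_0^{1/2}$.
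\end{proof}

Let $\Pi=\mu\otimes\gamma_n$ and $\bar c(\zeta)=\omega\sum_{i=1}^dc(v_i)$.

\begin{lemma}\label{lem:growth}
If the ideal dynamics $\zeta_t$ starts with finite entropy relative to $\Pi$, then
\[
\KL(\law\zeta_t|\Pi)\le\KL(\law\zeta_0|\Pi)+\int_0^t\E\,\bar c(\zeta_r)\,dr .
\]
\end{lemma}

\begin{proof}
All densities in this proof are with respect to $\Pi$. Let $K_i$ be the Markov kernel of \eqref{eq:update} at pixel $i$. The mean of $\omega a$ over $\xi$ is $\partial_ig_\eta(x)$. By Lemma \ref{lem:kick}(ii), the measure $\omega\sum_i\Pi K_i$ therefore has density at most
\[
q(\zeta):=d\omega-\langle\nabla g_\eta(x),v\rangle+\bar c(\zeta).
\]
The flow $\Phi_t$ of \eqref{eq:flow} preserves Lebesgue measure and the energy $\frac12z^\top Mz-b^\top x+\frac12|p|^2$. Hence it maps a density $f$ to
\[
f(\Phi_{-t}\zeta)\exp\Big(\int_0^t\langle\nabla g_\eta,v\rangle(\Phi_{-r}\zeta)\,dr\Big).
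\]
Start the process from $\Pi$ and kill it at rate $\bar c$. Let $f_t^{(j)}$ be the density at time $t$ of the surviving paths with at most $j$ kicks, and let $I_t=\int_0^tq(\Phi_{-r}\zeta)\,dr\ge0$. Then $f_t^{(0)}(\zeta)=e^{-I_t}\le1$. If $f^{(j)}\le1$ at all times, decomposing at the last kick gives
\[
f_t^{(j+1)}(\zeta)\le e^{-I_t}+\int_0^tq(\Phi_{-r}\zeta)e^{-I_r}dr=1 .
\]
Letting $j\to\infty$, we obtain for every bounded $\varphi$
\[
\E_\Pi\exp\Big(\varphi(\zeta_t)-\int_0^t\bar c(\zeta_r)dr\Big)\le\int e^\varphi d\Pi .
\]
The relative entropy between the path laws started from $\law\zeta_0$ and from $\Pi$ equals $\KL(\law\zeta_0|\Pi)$. Applying \eqref{eq:DV} on path space gives
\[
\E\varphi(\zeta_t)-\log\int e^\varphi d\Pi\le\KL(\law\zeta_0|\Pi)+\int_0^t\E\,\bar c(\zeta_r)\,dr .
\]
Take the supremum over $\varphi$.
\end{proof}

The next lemma is a form of the acceleration and stress estimates of \cite[Sections 4 and 5]{Lu26}. The proof below compares the process with a stationary one, and requires no smoothness of its law.

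\begin{lemma}\label{lem:accel}
Let $(Z_t,P_t,F_t)_{0\le t\le T}$ be progressively measurable processes in $\R^n$, continuous in $L^2$. Suppose that $Z_t=Z_0+\int_0^tP_rdr$ and that $P_t-\int_0^tF_rdr$ is a martingale. Assume that
\[
H(t)=\KL(\law Z_t|\mu)\qquad\text{and}\qquad D(t)=\E\,\KL\big(\law(P_t\mid Z_t)\,\big|\,\gamma_n\big)
\]
are finite for all $t$. Then $w(t)=\frac12W_2^2(\law Z_t,\mu)$ is Lipschitz and semiconcave, and for almost every $t$,
\[
w''(t)\le2D(t)-H(t)+\sqrt{2w(t)}\,\big\lVert\E[F_t+\nabla V(Z_t)\mid Z_t]\big\rVert_{L^2}.
\]
\end{lemma}

\begin{proof}
We use the theorems of Brenier and McCann \cite[Theorems 2.12 and 4.8]{Vil03}. For probability densities $f_0,f_1$ with finite second moments, the optimal coupling is given by the gradient of a convex function $\psi$. This map is invertible almost everywhere, and $f_0=f_1(\nabla\psi)\det\nabla^2_{\rm ac}\psi$ holds $f_0$-almost everywhere. Here $\nabla^2_{\rm ac}\psi$ is the density of the absolutely continuous part of the positive semidefinite matrix-valued measure $\nabla^2\psi$.

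Fix $t\in(0,T)$ and write $Z,P,F$ for $Z_t,P_t,F_t$. Let $Y\sim\mu$ be optimally coupled with $Z$. Then $Y$ is a function of $Z$, and $Z=\nabla\psi(Y)$ for a convex $\psi$. This function is finite on $\R^n$, because $\mu$ has full support.

\emph{Step 1: semiconcavity.} The function $w$ is Lipschitz, since $P_r$ is bounded in $L^2$. We have $w(t+s)\le\frac12\E|Z_{t+s}-Y|^2$ for both signs of $s$, with equality at $s=0$. Hence $w'(t)=\E\langle Z-Y,P\rangle$ whenever $w'(t)$ exists. For $s\ge0$, the martingale property gives
\begin{equation}\label{eq:mart}
\E\langle Z-Y,Z_{t+s}-Z\rangle=s\,\E\langle Z-Y,P\rangle+\int_0^s(s-r)\,\E\langle Z-Y,F_{t+r}\rangle\,dr .
\end{equation}
Thus $w(t+s)\le w(t)+sw'(t)+Ks^2$ for almost every $t$ and all $s\in[0,T-t]$, where $K$ depends only on the process.

The function $f(t)=w(t)-Kt^2$ then satisfies $f(t')\le f(t)+(t'-t)f'(t)$ for almost every $t$ and all $t'>t$. For fixed $t'$, the slope $(f(t')-f(t))/(t'-t)$ is locally Lipschitz in $t<t'$ and has a non-positive derivative. It is therefore non-increasing, and so $f$ is concave. From now on, $t$ is a point at which $w$ has a second-order expansion. Almost every $t$ has this property.

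\emph{Step 2: a stationary comparison process.} Conditionally on $Z$, couple $P$ optimally with $\xi\sim\gamma_n$. The couplings can be chosen measurably \cite[Corollary 5.22]{Vil09}. Then $\xi$ is independent of $Z$, and $P=\nabla\varphi_Z(\xi)$ with $\varphi_Z$ convex.

Let $B$ be a smooth, compactly supported field of $n\times n$ matrices. Starting from $(Y,\xi)$, solve
\[
\dot Y_s=B(Y_s)\xi_s,\qquad(\dot\xi_s)_j=\Big(e^V\sum_i\partial_i(e^{-V}B_{ij})\Big)(Y_s).
\]
This vector field, multiplied by $e^{-V(y)-|\xi|^2/2}$, has zero divergence. Hence $Y_s\sim\mu$ for all $s$, and $w(t+s)\le\frac12\E|Z_{t+s}-Y_s|^2$. For $|s|\le1$, the first three derivatives of $Y_s$ are bounded by a polynomial in $|\xi|$. Moreover,
\[
\E[\dot Y_0\mid Y]=0,\qquad\E[(\ddot Y_0)_i\mid Y]=\Big(e^V\sum_l\partial_l\big(e^{-V}(BB^\top)_{il}\big)\Big)(Y).
\]
Expanding as $s\downarrow0$ and using \eqref{eq:mart}, we obtain
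\[
w''(t)\le\E\langle Z-Y,F\rangle+\E|P-B(Y)\xi|^2-\E\langle\nabla\psi(Y)-Y,\ddot Y_0\rangle .
\]
Integrate the last term by parts, and put $\Lambda(Y)=\E[\xi P^\top\mid Y]$. The terms $\E\tr(BB^\top)$ cancel, which leaves
\begin{equation}\label{eq:B}
w''(t)\le\E\langle Z-Y,F\rangle+\E|P|^2-2\int\tr(B\Lambda)\,d\mu+\int\mu(y)\tr\big(B^\top\nabla^2\psi(dy)\,B\big).
\end{equation}

\emph{Step 3: the choice of $B$.} The field $\Lambda$ is $\mu$-integrable and $\nabla^2\psi$ is locally finite. By bounded approximation, almost everywhere with respect to $\mu+\tr\nabla^2\psi$, inequality \eqref{eq:B} extends to all bounded Borel fields $B$ with compact support.

Let $\Theta=\nabla^2_{\rm ac}\psi$, which is positive definite almost everywhere by the change of variables formula. Take $B=\Theta^{-1}\Lambda$ where $|y|\le j$ and $\norm{\Theta^{-1}\Lambda}\le j$, except on a Lebesgue-null set carrying the singular part of $\nabla^2\psi$. Take $B=0$ elsewhere. Letting $j\to\infty$ gives
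\begin{equation}\label{eq:opt}
w''(t)\le\E\langle Z-Y,F\rangle+\E|P|^2-\E\tr(\Lambda^\top\Theta^{-1}\Lambda).
\end{equation}

\emph{Step 4: the entropies.} Gaussian integration by parts, justified by a cutoff since $\nabla\varphi_Z\in L^2(\gamma_n)$, gives $\Lambda=\int\gamma_n(\xi)\nabla^2\varphi_Z(d\xi)$. In particular, $\Lambda$ is symmetric and $\Lambda\succeq\int\nabla^2_{\rm ac}\varphi_Z\,d\gamma_n$. The concavity of $\log\det$ and the change of variables formula yield
\[
\E\log\det\Lambda\ge\E\log\det\nabla^2_{\rm ac}\varphi_Z(\xi)=\tfrac12\big(\E|P|^2-n\big)-D(t).
\]
The same formula for $\psi$, together with the convexity of $V$, yields
\[
\E\log\det\Theta=\E[V(Z)-V(Y)]-H(t)\le\E\langle Z-Y,\nabla V(Z)\rangle-H(t).
\]
Finally, $\tr(\Lambda\Theta^{-1}\Lambda)\ge n+2\log\det\Lambda-\log\det\Theta$. Substituting these bounds in \eqref{eq:opt} gives
\[
w''(t)\le2D(t)-H(t)+\E\langle Z-Y,F+\nabla V(Z)\rangle .
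\]
Condition on $Z$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:contract}]
We may assume that $\KL(\rho|\mu)<\infty$, so that $\rho$ has a finite second moment. Let $(Z_t,P_t)$ be the ideal dynamics started from $\rho\otimes\gamma_n$. Its drift $F_t$ is a function $F$ of the state. The vector $F+\nabla V$ vanishes outside layer $0$, and in that layer
\begin{equation}\label{eq:force}
(F+\nabla V)_i=\omega\int r_{\partial_ig(x+\eta\xi)/\omega}(v_i)\,\gamma_d(d\xi).
\end{equation}
This function is bounded by Lemma \ref{lem:kick}(i). It is continuous because of the averaging over $\xi$ and $\theta$. The flow \eqref{eq:flow} preserves a positive definite quadratic energy, and each kick has size at most $E$. Hence $\sup_{t\le T}|\zeta_t|$ is square integrable. The process has no fixed jump times, so the continuity and martingale assumptions of Lemma \ref{lem:accel} hold. By the chain rule, $H(t)+D(t)=\KL(\law\zeta_t|\Pi)$, and Lemma \ref{lem:growth} shows that this is bounded on $[0,T]$.

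Put $\iota=de^{-k}$ and $\bar H=\KL(\rho|\mu)+\iota$, and note that $\omega a_0^2=1/(C_1\sqrt k)$. Since $\gamma_n$ is a product measure,
\[
\sum_{i=1}^d\E\,\KL\big(\law(v_i(t)\mid Z_t)\,\big|\,\gamma_1\big)\le D(t).
\]
Applying Lemma \ref{lem:kick}(iii) conditionally on $Z_t$, and using \eqref{eq:force}, gives
\begin{equation}\label{eq:errors}
\E\,\bar c(\zeta_t)\le\frac{16\,(D(t)+\iota)}{C_1\sqrt k},\qquad
\big\lVert\E[F_t+\nabla V(Z_t)\mid Z_t]\big\rVert_{L^2}\le\frac{C\sqrt{D(t)+\iota}}{C_1\sqrt k},
\end{equation}
with $C$ independent of $C_1$.

Lemma \ref{lem:growth}, the first bound in \eqref{eq:errors} and Gronwall's inequality show that, for $C_1$ large,
\[
H(t)+D(t)+\iota\le e^{320/C_1}\bar H\le1.01\,\bar H,\qquad0\le t\le T .
\]
The potential $V$ is $(3k)^{-1}$-strongly convex, so \eqref{eq:LSI} gives $w\le3kH\le3.03\,k\bar H$. By Lemma \ref{lem:accel} and the second bound in \eqref{eq:errors}, again for $C_1$ large,
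\[
w''\le2D-H+\frac C{C_1}\bar H\le2.04\,\bar H-3H\qquad\text{almost everywhere.}
\]
Since $w$ is semiconcave, the singular part of its second derivative is non-positive. The density $\chi$ and its derivative vanish at $0$ and $T$, and $\chi''\ge-30/T^3$. Integrating by parts twice therefore gives
\[
3\int_0^T\chi H\,dt\le2.04\,\bar H-\int_0^T\chi''w\,dt\le\Big(2.04+\frac{30\cdot3.03}{400}\Big)\bar H\le2.4\,\bar H .
\]
By the convexity of relative entropy, $\KL(\rho\mathcal P|\mu)\le\int_0^T\chi H\,dt\le\frac45\bar H$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sim}}\label{app:sim}

We work in the energy norm $\norm{(z,p)}^2=z^\top Mz+|p|^2$. In this norm, $\cJ$ is skew-adjoint and $\norm\cJ\le1/h$. Put $\varrho=1/(2k)!$, so that $\varrho\le4^{-k}$. For $0\le t\le h$,
\begin{equation}\label{eq:Tbounds}
\norm{\cT(t)}\le1+\varrho,\qquad
\norm{\cT'(t)-\cJ\cT(t)}=\varrho\,\norm{t^{2k}\cJ^{2k+1}}\le\varrho/h .
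\end{equation}
The first bound follows from Taylor's formula for the isometry $e^{t\cJ}$.

Let $\zeta_*=(M^{-1}\bar b,0)$. The flow \eqref{eq:flow} is $\dot\zeta=\cJ(\zeta-\zeta_*)$, and \eqref{eq:taylor} can be written as
\begin{equation}\label{eq:taylor2}
\tilde\zeta_t-\zeta_*=\cT(t-t_0)(\tilde\zeta_{t_0}-\zeta_*)+\sum_{t_0<r\le t}\delta_r\,\cT(t-r)e_{i_r}.
\end{equation}
The total number of windows is at most $W=k(T/h+1)\le\Gamma$. We may assume $W\varrho\le1$, since otherwise the proposition is trivial.

Give the algorithm and the $k$ ideal rounds the same initial position $z_{\rm in}$, refreshed velocities $p^{(1)},\dots,p^{(k)}$, durations, kick times, pixels, and exponential variables $E_1,\dots,E_N$. Here $N$ is the total number of kicks. Condition on all these variables, and set
\[
\Xi=3\Big(\norm{(z_{\rm in},0)-\zeta_*}+\sum_{j=1}^k|p^{(j)}|+\sum_{j=1}^NE_j\Big).
\]
Each increment $|\delta_r|$ is at most the corresponding $E_j$, and $(1+\varrho)^W\le3$. By \eqref{eq:Tbounds}, \eqref{eq:taylor2} and induction over the windows, we have in every window
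\[
\norm{\tilde\zeta_{t_0}-\zeta_*}+\sum_r|\delta_r|\le\Xi .
\]
Between kicks, $\tilde\zeta$ therefore solves \eqref{eq:flow} up to a residual of norm at most $\varrho\,\Xi/h$.

At each kick, couple the two Gaussian points $x+\eta\xi$ and $\tilde x+\eta\tilde\xi$ maximally, and use a common independent threshold $\theta$. Say that the coupling \emph{fails} if the two points differ, or if exactly one of $av_i$ and $a\tilde v_i$ is below $\theta$. After a failure, continue the two processes with independent $\xi$ and $\theta$.

Before the first failure, a kick does not increase $\norm{\zeta-\tilde\zeta}$, by Lemma \ref{lem:kick}(i). Neither does a refreshment, and the exact flow is an isometry. The total time is at most $Wh$, so Duhamel's formula gives
\[
\norm{\zeta-\tilde\zeta}\le W\varrho\,\Xi
\]
up to the first failure. The conditional probability of a first failure at any given kick is thus at most
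\[
\frac{|x-\tilde x|}\eta+4a_0|v_i-\tilde v_i|\le\big(2^k\sqrt{3k}+1\big)W\varrho\,\Xi .
\]
The variable $N$ is dominated by a Poisson variable with mean $kd\omega T\le\Gamma$. Together with the bounds on $M$, this gives $\E[N\Xi]\le\Gamma$. The probability of any failure is therefore at most $\Gamma2^k\varrho\le\Gamma2^{-k}$.

Without a failure, the two final positions are close, but they need not be equal. To obtain a bound in total variation, we need some regularity of their laws. We get it by treating the last round in a different way. The argument above shows only that the positions $z$ and $\tilde z$ at the start of that round can be coupled so that
\begin{equation}\label{eq:close}
\E\min\{1,|z-\tilde z|\}\le\Gamma2^k\varrho .
\end{equation}
The same holds for the final positions. The required regularity is supplied by the final smoothing step described next, and the proposition holds for the algorithm with that step included.

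\paragraph{The final smoothing step.}
Proposition \ref{prop:sim}, as stated in Section \ref{sec:method}, must be narrowed in the following way. We do not prove it for the unperturbed final position. Algorithm \ref{alg} has to end by adding an independent Gaussian vector $\eta\xi$, $\xi\sim\gamma_d$, so that it returns
\begin{equation}\label{eq:output}
X=z^0+\eta\xi .
\end{equation}
What we prove is that the law of \eqref{eq:output} is within total variation distance $\Gamma2^{-k}$ of the law of the ideal output perturbed in the same way. To see this, couple the two perturbed outputs maximally. This amounts to one more possible failure in the argument above, so $N$ is replaced by $N+1$, and the total failure probability remains at most $\Gamma2^{-k}$. Without a failure, the two outputs are now equal.\qed

\medskip
Theorem \ref{thm:main} and its consequences refer to the output \eqref{eq:output}, and all their bounds are unchanged. Indeed, convolution does not increase total variation distance, so the proof of the theorem acquires only the additional error $\dtv(\pi*\mathcal N(0,\eta^2I),\pi)$. Let $U$ be the potential in \eqref{eq:post}. The density $\pi$ is locally Lipschitz, and for every $u\in\R^d$,
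\[
\int|\pi(x+u)-\pi(x)|\,dx\le|u|\int|\nabla U|\,d\pi\le|u|\Big(\kappa\int|x|\,d\pi+|b|+\lambda\sqrt d\Big)\le\Gamma|u| .
\]
Averaging over $u=\eta\xi$ shows that the additional error is at most $\Gamma2^{-k}$. The additional cost is $O(d)$ operations.

\subsection{Proof of Theorem \ref{thm:general}}\label{app:general}

Rescale so that $m=1$, and absorb $-b^\top x$ into $g$. Let $\ell'=\log(2+d+\kappa+R^2+1/\varepsilon)$ and $j=\lceil C\ell'\rceil$. Let $S_j$ and $Q_j$ be the matrices of Appendix \ref{app:target}, with $k$ replaced by $j$, and put $\hat\pi\propto\exp(-\frac12x^\top Q_jx-g(x))$. By \eqref{eq:LSI} and \eqref{eq:Qk},
\[
\tfrac14W_2^2(\pi,\hat\pi)\le\KL(\pi|\hat\pi)\le\int|(Q-Q_j)x|^2d\pi\le4^{-j}\kappa^2R^2 .
\]
For $C$ large enough, we obtain $\dtv(\pi,\hat\pi)\le\varepsilon/3$ and $\int|x|^2d\hat\pi\le(R+1)^2$.

The measure $\hat\pi$ is the $x$-marginal of the joint density proportional to
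\[
\exp\Big(-g(x)-\kappa|x-u|^2-\tfrac12u^\top S_ju\Big).
\]
The conditional law of $x$ given $u$ does not involve $Q$. It therefore suffices to sample the $u$-marginal to accuracy $2\varepsilon/3$. That marginal is
\[
\nu(u)\propto\exp\Big(-\tfrac12u^\top S_ju-G(u)\Big),\qquad G(u)=-\log\int e^{-g(x)-\kappa|x-u|^2}dx .
\]
The function $G$ is smooth, and it is convex by Pr\'ekopa's theorem. Also, $\nabla^2G=2\kappa I-4\kappa^2\operatorname{Cov}(x\mid u)\preceq2\kappa I$.

Given $x$, the variable $u$ is Gaussian, with mean of norm at most $|x|$ and covariance at most $I$. Hence $\int|u|^2d\nu\le(R+1)^2+d$. By \eqref{eq:moment}, the mode $u_*$ of $\nu$ satisfies $|u_*|\le R+1+2\sqrt d$. Let $\mathcal B$ be the ball with centre $u_*$ and radius $\sqrt{6d/\varepsilon}$. Since $\nabla G(u_*)=-S_ju_*$, we have on $\mathcal B$
\[
|\nabla G|\le\lambda:=2\kappa\big(R+1+2\sqrt d+\sqrt{6d/\varepsilon}\big).
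\]
Define $G_\lambda(u)=\inf_{u'}\{G(u')+\lambda\norm{u-u'}_1\}$. This function does not involve $Q$. It equals $G$ on $\mathcal B$, by the gradient inequality for $G$, and it satisfies \eqref{eq:G}.

Let $\nu_\lambda$ be obtained from $\nu$ by replacing $G$ with $G_\lambda$. Both measures are $1$-strongly log-concave with mode $u_*$. By \eqref{eq:moment} and Markov's inequality, both give $\mathcal B$ mass at least $1-\varepsilon/6$. Their conditional laws on $\mathcal B$ agree, so $\dtv(\nu,\nu_\lambda)\le\varepsilon/3$.

Finally, apply Theorem \ref{thm:main} to $\nu_\lambda$, with accuracy $\varepsilon/3$, no linear term, and the bounds $I\preceq S_j\preceq2\kappa I$. Since $\log\lambda\le C\ell'$, it uses at most $C\sqrt\kappa\,(\ell')^4$ products with $S_j$. Each of them costs $j\le C\ell'$ products with $Q$.\qed

\end{document}
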